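\documentclass[leqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A short proof of the necessary conditions for robust optimal investment and risk control with insider information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Yu, Cheng and Song, which provides four necessary equations for a saddle point of the investment and risk control game of an insurer with insider information and model uncertainty. We keep their assumptions that step controls are admissible perturbations for both players and that the resulting derivatives are uniformly integrable. Since both state processes are stochastic exponentials, the first-order conditions for all six control coordinates reduce to one martingale identity. The four equations then follow by the product rule. As in the original theorem, their Hamiltonian form requires time densities for the drifts and compensators of the noises, and an adjoint pair satisfying a moment condition. We also prove a form that requires neither. An example shows that the densities need not exist, contrary to an intermediate claim in the original proof.
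\end{abstract}

\section{Introduction}

An insurer has to decide how to invest her wealth and how much insurance risk to carry. Zou and Cadenillas \cite{ZC} described the second decision by the number of policies sold, and maximized the expected utility of terminal wealth.

Private information changes this problem, because the noises need not remain martingales in the filtration of the decision maker. Pikovsky and Karatzas \cite{PK} treated an investor who knows one extra random variable from the start. Biagini and {\O}ksendal \cite{BO} used forward integrals to allow an arbitrary larger filtration. Their method was extended to L\'evy noise in \cite{DMOP}, to defaultable assets in \cite{DS}, and to insurers in \cite{PW}.

Yu, Cheng and Song \cite{YCS} added model uncertainty, which gives a zero-sum game between the insurer and nature. Their main result, the total characterization \cite[Theorem 5.6]{YCS}, consists of four necessary equations for a saddle point. The first two, called the half characterization, involve the drifts of the noises in the insurer's filtration. The other two say that a Hamiltonian is stationary in both controls.

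Their proof has three stages. A variation of the insurer's control produces two martingales under an auxiliary measure. These are transferred to the original measure and split into continuous and purely discontinuous parts, in order to decompose the noises. Both controls are then varied afresh, and the linearized state equations are paired with adjoint backward stochastic differential equations (BSDEs). The companion paper \cite{YC} follows the same plan for Brownian noise. The recent maximum principle in \cite{YS} concerns one controller, Brownian noise and an initial enlargement. We know of no other proof of the theorem.

Our results are the following. All of them concern a saddle point under Assumptions \ref{as:step} and \ref{as:ui} (admissibility of step perturbations and uniform integrability), which are among the hypotheses of \cite[Theorem 5.6]{YCS}.

\begin{itemize}
\item Optimality is used only once, in a martingale identity that is the same for both players (Theorem \ref{th:identity}). The product rule turns it into the half characterization and a maximum principle with explicit adjoint processes (Theorems \ref{th:half} and \ref{th:mp}). We need no orthogonal decomposition and no linearized state equation.

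\item If the drifts and compensators have time densities, so that the adjoint BSDEs of \cite{YCS} are defined, and these BSDEs have a solution satisfying a moment condition, our equations are exactly the four original ones (Theorem \ref{th:main}). This proves \cite[Theorem 5.6]{YCS}. Its hypothesis on predictable covariations is not needed, and only part of its moment conditions is used.

\item It is asserted in \cite[Theorem 4.6]{YCS} that the time densities follow from the other hypotheses. We do not prove this assertion, because it is false (Proposition \ref{pr:counter}). The densities must therefore be read as part of the hypothesis that the BSDEs have a solution. Theorems \ref{th:half} and \ref{th:mp} hold without them. Under the covariation hypothesis, they do exist in the special cases solved in \cite{YCS} (Proposition \ref{pr:dens}).
\end{itemize}

Several ingredients are known. Testing optimality with step controls comes from \cite{BO}, and the insurer's case of Theorem \ref{th:identity} is the martingale condition of \cite{BO,DMOP}, \cite[Theorem 3.3]{DS} and \cite[Theorem 4.3]{YCS}. Writing an adjoint process as a conditional expectation is classical \cite{Ben,EPQ}, and its link with the dual optimizer in utility maximization is developed in \cite{OS}. Our contribution is to combine these ideas with Yor's formula so that one computation gives the whole theorem. No result of \cite{YCS} is used in the proofs.

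Sections \ref{sec:forward} and \ref{sec:model} set up the integrals and the game. Sections \ref{sec:half} and \ref{sec:total} contain the proof. Section \ref{sec:dens}, on which the proof does not depend, examines the densities, and Section \ref{sec:concl} concludes. The textbook facts (A1)--(A5) are stated in the appendix.

\section{The forward integral}\label{sec:forward}

Fix $T>0$ and put $\R_0=\R\setminus\{0\}$. The noises are Brownian motions $W^1,W^2$ and Poisson random measures $N^1,N^2$, all independent under $\Prob$. The intensity of $N^i$ is $\bar\nu^i=G^i(\dd z)\dd t$ for a L\'evy measure $G^i$ on $\R_0$, and $\tilde N^i=N^i-\bar\nu^i$.

The insurer's information is any filtration $\{\cH_t\}_{0\le t\le T}$ that satisfies the usual conditions and makes the noises adapted. All notions of stochastic calculus refer to this filtration. In particular, $\nu^i$ denotes the $\cH_t$-compensator of $N^i$. We write $\varphi\cdot S$ for the It\^o integral, and $f*\nu_t=\int_{(0,t]\times\R_0}f\,\dd\nu$.

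\begin{definition}[\cite{RV}]
The forward integral of $\varphi$ against $W^i$ is
\[
\int_0^t\varphi_s\,\dd^-W^i_s=\lim_{\delta\downarrow0}\frac1\delta\int_0^t\varphi_s\big(W^i_{(s+\delta)\wedge t}-W^i_s\big)\dd s,
\]
whenever the limit exists uniformly in $t$, in probability.
\end{definition}

By continuity of $W^i$, the forward integral of $1_{(0,T]}$ is $W^i$. We need one more well-known property.

\begin{proposition}\label{pr:forward}
If $W^i$ is a semimartingale and $\varphi$ is adapted and c\`agl\`ad, then $\int\varphi\,\dd^-W^i=\varphi\cdot W^i$.
\end{proposition}

\begin{proof}
By the stochastic Fubini theorem the approximation equals $\varphi^\delta\cdot W^i$, where $\varphi^\delta_t=\delta^{-1}\int_{(t-\delta)^+}^t\varphi_s\dd s$. For $t>0$ we have $\varphi^\delta_t\to\varphi_t$ and $|\varphi^\delta_t|\le\sup_{s\le t}|\varphi_s|$. Apply dominated convergence for stochastic integrals.
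\end{proof}

Forward integrals against $\tilde N^i$ are limits of pathwise integrals over compact sets increasing to $\R_0$. In this model they converge absolutely, so they equal $f*\tilde N^i=f*N^i-f*\bar\nu^i$. For a quadruple $h=(h_1,\dots,h_4)$ of integrands we put
\[
I(h)=\sum_{i=1}^2\Big(\int_0^\cdot h_i\,\dd^-W^i+h_{i+2}*\tilde N^i\Big).
\]

\section{Model formulation}\label{sec:model}

We recall the model of \cite[Section 3]{YCS}, leaving out the requirements that we do not use.

The market is described by an interest rate $r$, a mean return $\mu(t,x)$, a volatility $\sigma$ and a jump size $\gamma_1(t,z)$. The insurance business is described by a premium rate $\lambda$, a claim rate $a$, a volatility $b$, a jump size $\gamma_2(t,z)$ and a constant correlation $\rho\in(-1,0]$. These coefficients are measurable, adapted and c\`agl\`ad in $t$. The function $\mu$ is $C^1$ in $x$, and $\sigma$ and $\gamma_2$ are bounded below by a positive constant. Moreover,
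\begin{equation}\label{eq:gamma}
(|\gamma_i|+\gamma_i^2)*(\nu^i+\bar\nu^i)_T<\infty\quad\text{a.s.},\qquad i=1,2.
\end{equation}

The insurer chooses $u=(\pi,\kappa)$, where $\pi$ is the fraction of wealth in the risky asset and $\kappa$ is the liability ratio. Put
\begin{align*}
c_0(u)&=r+(\mu(t,\pi)-r)\pi+(\lambda-a)\kappa,\\
c(u)&=(c_1,\dots,c_4)(u)=\big(\sigma\pi-\rho b\kappa,\ -\sqrt{1-\rho^2}\,b\kappa,\ \pi\gamma_1,\ -\kappa\gamma_2\big).
\end{align*}
Her cumulative return is $R^u=\int_0^\cdot c_0(u_s)\dd s+I(c(u))$. Her wealth, starting from $X_0>0$, is
\begin{equation}\label{eq:wealth}
X^u_t=X_0\exp\Big\{R^u_t-\frac12\int_0^t\big(c_1(u_s)^2+c_2(u_s)^2\big)\dd s\Big\}\prod_{s\le t}(1+\Delta R^u_s)e^{-\Delta R^u_s}.
\end{equation}
Nature chooses $v=(\theta_1,\dots,\theta_4)$. The utility $U:(0,\infty)\to\R$ is differentiable with $U'>0$. The penalty $g(t,v)$ is progressively measurable and differentiable in $v$.

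\begin{definition}\label{def:adm}
The admissible sets $\cA_1'$ and $\cA_2'$ are any sets of adapted c\`agl\`ad controls with the following properties.
\begin{itemize}
\item[(i)] For $u\in\cA_1'$ the integrals in $R^u$ exist. The fields $1+\pi\gamma_1$ and $1-\kappa\gamma_2$ are bounded below by a positive constant, a.e.\ for $\nu^1+\bar\nu^1$ and $\nu^2+\bar\nu^2$ respectively. The variables $U(X^u_T)$ and $U'(X^u_T)X^u_T$ are square integrable.
\item[(ii)] For $v\in\cA_2'$ we have $\E[|\theta_{i+2}|*(\nu^i+\bar\nu^i)_T]<\infty$ for $i=1,2$, and $I(v)$ is a special semimartingale. Its local martingale part $L^v$ has jumps greater than $-1$, and $\varepsilon^v=\cE(L^v)$ is a square-integrable martingale. Finally, $\E\int_0^Tg(s,v_s)^2\dd s<\infty$.
\end{itemize}
\end{definition}

\begin{problem}\label{prob}
Let $J(u,v)=\E\big[\varepsilon^v_TU(X^u_T)+\int_0^T\varepsilon^v_sg(s,v_s)\dd s\big]$. Find $(u^*,v^*)\in\cA_1'\times\cA_2'$ such that
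\[
J(u,v^*)\le J(u^*,v^*)\le J(u^*,v)\qquad\text{for all }(u,v)\in\cA_1'\times\cA_2'.
\]
\end{problem}

This saddle point property is the sense in which optimality is used in \cite{YCS}.

\section{A half characterization of the robust optimal strategy}\label{sec:half}

Fix a solution $(u^*,v^*)$ of Problem \ref{prob}. A \emph{step control} of either player has one coordinate equal to $1_C1_{(s,t]}$, where $0\le s<t\le T$ and $C\in\cH_s$, and its other coordinates equal to zero. The next two assumptions are in force in Sections \ref{sec:half} and \ref{sec:total}.

\begin{assumption}\label{as:step}
Every step control is admissible.
\end{assumption}

\begin{assumption}\label{as:ui}
Adding $y$ times a step control to the optimal control of the same player gives an admissible control for all $y$ in an interval around $0$. On this interval the $y$-derivatives of $\varepsilon^v_TU(X^u_T)$ and $\varepsilon^v_sg(s,v_s)$ exist and are uniformly integrable under $\Prob$ and $\dd s\times\Prob$ respectively. The integral $\int_0^Tc_0(u_s)\dd s$ can be differentiated in $y$ under the integral sign.
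\end{assumption}

The first is contained in \cite[Assumptions 4.2 and 5.3]{YCS}, and the second in \cite[Assumptions 4.1 and 5.1]{YCS}. Assumption \ref{as:step} already removes the anticipating integrals.

\begin{lemma}\label{le:semi}
We have $W^i=W^i_\cH+A^i$, where $(W^1_\cH,W^2_\cH)$ is a standard Brownian motion and $A^i$ is adapted, continuous and of finite variation. Moreover, $X^u=X_0\cE(R^u)$ and $L^v=I_\cH(v)$, where
\[
I_\cH(h)=\sum_{i=1}^2\big(h_i\cdot W^i_\cH+h_{i+2}*(N^i-\nu^i)\big).
\]
\end{lemma}

\begin{proof}
Apply Definition \ref{def:adm}(ii) to the step control with $\theta_j=1_{(0,T]}$. For $j=3,4$ it says that $\nu^{j-2}$ and $\bar\nu^{j-2}$ are finite. For $j=1,2$ it says that $W^j$ is a semimartingale. Quadratic covariation does not depend on the filtration, so L\'evy's theorem identifies the local martingale parts. The rest follows from Proposition \ref{pr:forward}, \eqref{eq:wealth} and (A2).
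\end{proof}

We now treat the six coordinates together. Choose one of them, let $\partial$ denote the partial derivative in it, and use the following notation, where $e_j$ is the $j$th unit vector.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
&\text{coordinate }\pi\text{ or }\kappa&\text{coordinate }\theta_j\\ \hline
\text{state }Y&X^{u^*}&\varepsilon^{v^*}\\
\text{return }R&R^{u^*}&L^{v^*}\\
\text{marginal return }R'&\int_0^\cdot\partial c_0(u^*_s)\dd s+I(\partial c)&I_\cH(e_j)\\
\text{terminal weight }\eta&\varepsilon^{v^*}_TU'(X^{u^*}_T)&U(X^{u^*}_T)\\
\text{running weights }\ell,\ \ell'&0,\ 0&g(t,v^*_t),\ \partial g(t,v^*_t)
\end{array}
\]
In every case $Y=Y_0\cE(R)$, and $Y$ and $Y_-$ are strictly positive. Define
\begin{equation}\label{eq:Zm}
Z_t=\E\Big[Y_T\eta+\int_t^TY_s\ell_s\,\dd s\,\Big|\,\cH_t\Big],\qquad
m_t=R'_t-[R,R']^c_t-\sum_{s\le t}\frac{\Delta R_s\Delta R'_s}{1+\Delta R_s}.
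\end{equation}
The variables $Y_T\eta$ and $\int_0^TY_s|\ell_s|\dd s$ are integrable by Definition \ref{def:adm} and the Cauchy--Schwarz inequality, and we take $Z$ c\`adl\`ag. The sum converges absolutely because $1+\Delta R$ is bounded away from zero on each path. Since $\Delta m=\Delta R'/(1+\Delta R)$ and $[R,m]^c=[R,R']^c$, we have
\begin{equation}\label{eq:score}
m+[R,m]=R'.
\end{equation}

\begin{lemma}\label{le:deriv}
Let $\alpha=1_C1_{(s,t]}$ with $C\in\cH_s$. If $y\alpha$ is added to the chosen coordinate, the derivative of the state at $y=0$ is $Y\,(\alpha\cdot m)$.
\end{lemma}

\begin{proof}
The return becomes $R+y\,\alpha\cdot R'$, apart from an extra Lebesgue integral for the coordinate $\pi$. That integral is $o(y)$ by Assumption \ref{as:ui}, so it only multiplies the state by $e^{o(y)}$. By \eqref{eq:score} and Yor's formula (A2),
\[
\cE(R+y\,\alpha\cdot R')=\cE(R)\,\cE(y\,\alpha\cdot m)=\cE(R)\big(1+y\,\alpha\cdot m+O(y^2)\big).\qedhere
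\]
\end{proof}

The next theorem is the only place where optimality enters.

\begin{theorem}\label{th:identity}
Let $(u^*,v^*)$ solve Problem \ref{prob} under Assumptions \ref{as:step} and \ref{as:ui}. For each of the six coordinates,
\begin{equation}\label{eq:identity}
Z_tm_t+\int_0^tY_s(\ell_sm_s+\ell'_s)\,\dd s,\qquad0\le t\le T,
\end{equation}
is a martingale.
\end{theorem}

\begin{proof}
By Lemma \ref{le:deriv}, the derivative of the payoff in the direction $1_C1_{(t,T]}$ is $1_CD_t$, where
\[
D_t=Y_T\eta\,(m_T-m_t)+\int_t^TY_s\big(\ell_s(m_s-m_t)+\ell'_s\big)\dd s.
\]
Both terms are absolutely integrable by Assumption \ref{as:ui}. Difference quotients are averages of derivatives, so they are uniformly integrable as well, and $J$ may be differentiated under the expectation. At a saddle point this gives $\E[1_CD_t]=0$ for all $C\in\cH_t$, that is, $\E[D_t|\cH_t]=0$. Now
\[
D_0-D_t=m_t\Big(Y_T\eta+\int_t^TY_s\ell_s\,\dd s\Big)+\int_0^tY_s(\ell_sm_s+\ell'_s)\,\dd s.
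\]
Conditioning on $\cH_t$ shows that \eqref{eq:identity} equals $\E[D_0|\cH_t]$.
\end{proof}

Consider the insurer's coordinates. Here $Z$ is a strictly positive martingale. Let $F=Z/\E Z_T$ and $\dd Q=F_T\,\dd\Prob$, and put
\[
f_1=\frac{\gamma_1}{1+\pi^*\gamma_1},\qquad f_2=\frac{\gamma_2}{1-\kappa^*\gamma_2}.
\]
Since $N^1$ and $N^2$ have no common jump times, the process $m$ in \eqref{eq:Zm} is, for $\pi$ and $\kappa$ respectively,
\begin{equation}\label{eq:m12}
\begin{aligned}
m_1&=\int_0^\cdot(\mu-r+\mu_x\pi^*-\sigma^2\pi^*+\rho\sigma b\kappa^*)\dd s+\sigma\cdot W^1
+f_1*\tilde N^1-(\pi^*\gamma_1f_1)*\bar\nu^1,\\
m_2&=\int_0^\cdot(\lambda-a+\rho\sigma b\pi^*-b^2\kappa^*)\dd s-b\cdot\bar W
-f_2*\tilde N^2-(\kappa^*\gamma_2f_2)*\bar\nu^2.
\end{aligned}
\end{equation}
Here $\bar W=\rho W^1+\sqrt{1-\rho^2}\,W^2$, and $\mu$ and $\mu_x$ are evaluated at $(s,\pi^*_s)$.

\begin{theorem}\label{th:half}
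Let $(u^*,v^*)$ solve Problem \ref{prob} under Assumptions \ref{as:step} and \ref{as:ui}. Then $m_1$ and $m_2$ are $Q$-martingales, the $Q$-compensators $\langle F^{-1},m_i\rangle^Q$ of $[F^{-1},m_i]$ exist, and for $0\le t\le T$,
\begin{equation}\label{eq:half1}
\begin{aligned}
0={}&\int_0^t(\mu-r+\mu_x\pi^*-\sigma^2\pi^*+\rho\sigma b\kappa^*)\dd s+\int_0^t\sigma\,\dd A^1\\
&-(\pi^*\gamma_1f_1)*\bar\nu^1_t+f_1*(\nu^1-\bar\nu^1)_t-\int_0^tF_{s-}\,\dd\langle F^{-1},m_1\rangle^Q_s,
\end{aligned}
\end{equation}
\begin{equation}\label{eq:half2}
\begin{aligned}
0={}&\int_0^t(\lambda-a+\rho\sigma b\pi^*-b^2\kappa^*)\dd s-\int_0^t\rho b\,\dd A^1-\int_0^t\sqrt{1-\rho^2}\,b\,\dd A^2\\
&-(\kappa^*\gamma_2f_2)*\bar\nu^2_t-f_2*(\nu^2-\bar\nu^2)_t-\int_0^tF_{s-}\,\dd\langle F^{-1},m_2\rangle^Q_s.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Let $m$ be $m_1$ or $m_2$. By Theorem \ref{th:identity}, $Fm$ is a martingale, so $m$ is a $Q$-martingale. So is $K=F^{-1}$.

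Let $B$ be obtained from \eqref{eq:m12} by replacing $W^i$ with $A^i$ and $N^i$ with $\nu^i$. Since $|f_i|$ is at most a constant times $|\gamma_i|$, \eqref{eq:gamma} shows that $B$ is a predictable process of finite variation. By (A4), $m-B$ is a local martingale, so $K(m-B)$ is a $Q$-local martingale by (A5). The product rule (A1) gives
\[
[K,m]-K_-\cdot B=K(m-B)-(m_--B)\cdot K-K_-\cdot m,
\]
and the right side is a $Q$-local martingale. Hence $\langle K,m\rangle^Q$ exists and equals $K_-\cdot B$. Thus $B-F_-\cdot\langle K,m\rangle^Q=0$, which is \eqref{eq:half1} or \eqref{eq:half2}.
\end{proof}

\begin{remark}
Lemma \ref{le:semi} uses the admissibility of nature's step controls. This is a hypothesis of the main theorem of \cite{YCS}, though not of the intermediate results in \cite[Section 4]{YCS}. Without it, the insurer's case of Lemma \ref{le:deriv} still follows by differentiating \eqref{eq:wealth}, if $m_1,m_2$ are defined by \eqref{eq:m12} with forward integrals. The proof of Theorem \ref{th:identity} then shows that $m_1,m_2$ are $Q$-martingales, so $\int\sigma\,\dd^-W^1$ and $\int b\,\dd^-\bar W$ are semimartingales, as in \cite{BO}. Theorem \ref{th:half} holds with their drifts in place of the integrals against $A^1,A^2$.
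\end{remark}

\section{A total characterization of the robust optimal strategy}\label{sec:total}

The remaining equations are also contained in \eqref{eq:identity}. Write $S\simeq S'$ if $S-S'$, less its initial value, is a local martingale. For semimartingales $p$ and $S$, put
\[
\Gamma(p,S)=p_-\cdot S+[p,S].
\]
Since $\dd Y=Y_-\dd R$, the product rule gives
\begin{equation}\label{eq:prod1}
\dd(Yp)=Y_-\,\dd\big(p+\Gamma(p,R)\big).
\end{equation}
Both $[[p,R],m]$ and $[p,[R,m]]$ equal $\sum\Delta p\,\Delta R\,\Delta m$. Therefore \eqref{eq:prod1} and \eqref{eq:score} give
\begin{equation}\label{eq:prod2}
\Gamma(Yp,m)=Y_-\cdot\big(\Gamma(p,m)+\Gamma(p,[R,m])\big)=Y_-\cdot\Gamma(p,R').
\end{equation}

\begin{theorem}\label{th:mp}
Let $(u^*,v^*)$ solve Problem \ref{prob} under Assumptions \ref{as:step} and \ref{as:ui}. For each player, $p=Z/Y$ solves the adjoint equation
\begin{equation}\label{eq:adjoint}
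p+\Gamma(p,R)+\int_0^\cdot\ell\,\dd s\simeq0,\qquad p_T=\eta,
\end{equation}
and for each coordinate of that player,
\begin{equation}\label{eq:stationary}
\Gamma(p,R')+\int_0^\cdot\ell'\,\dd s\simeq0.
\end{equation}
\end{theorem}

\begin{proof}
Since $Y$ and $Y_-$ are positive, $p$ is a semimartingale and $1/Y_-$ is locally bounded. By \eqref{eq:Zm}, $p_T=\eta$ and $Z+\int Y\ell\,\dd s\simeq0$. Integrate $1/Y_-$ against this process and use \eqref{eq:prod1} to obtain \eqref{eq:adjoint}.

Next, $Zm=m_-\cdot Z+\Gamma(Z,m)\simeq-\int Y\ell m\,\dd s+\Gamma(Z,m)$. So Theorem \ref{th:identity} yields $\Gamma(Z,m)+\int Y\ell'\,\dd s\simeq0$. Integrate $1/Y_-$ again and use \eqref{eq:prod2} to obtain \eqref{eq:stationary}.
\end{proof}

In \cite{YCS} the adjoint processes are given in advance, so we must check that they agree with ours. Choose the coordinate $\pi$ for the insurer and $\theta_1$ for nature. By Lemma \ref{le:deriv}, the derivative of the state in the direction $1_{(0,s]}$ is $\psi^s_t=Y_tm_{t\wedge s}$.

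\begin{lemma}\label{le:unique}
If a semimartingale $p$ solves \eqref{eq:adjoint} and
\begin{equation}\label{eq:moment}
\E\big([\psi^sp]_T\big)<\infty\qquad\text{for all }s\in(0,T),
\end{equation}
then $p=Z/Y$.
\end{lemma}

\begin{proof}
Let $V=Yp+\int Y\ell\,\dd t$. Then $V\simeq0$ by \eqref{eq:prod1}, and $V_T$ is integrable. On $[s,T]$ the local martingale $m_s(V-V_s)$ has quadratic variation $[\psi^sp]-[\psi^sp]_s$, so it is a martingale by (A3). Hence, for $s<t$,
\[
0=m_s\big(\E[V_T|\cH_t]-V_t\big)=m_s(Z_t-Y_tp_t).
\]
For $t>0$, $[m]^c_t$ equals $\int_0^t\sigma^2\dd s$ or $t$, and is therefore positive. So almost surely $m_s\ne0$ for some rational $s<t$, and $Z_t=Y_tp_t$. Right continuity finishes the proof.
\end{proof}

It remains to write \eqref{eq:adjoint} and \eqref{eq:stationary} in the notation of \cite{YCS}. That notation is built from time densities:
\begin{equation}\label{eq:dens}
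\dd A^i_t=\phi_i(t)\dd t,\qquad\nu^i(\dd t,\dd z)=G^i_\cH(t,\dd z)\dd t,\qquad i=1,2.
\end{equation}
Given these, put, for quadruples $h$ and $q$,
\begin{align*}
\beta_t(h)&=\sum_{i=1}^2\Big(h_i\phi_i(t)+\int_{\R_0}h_{i+2}\big(G^i_\cH(t,\dd z)-G^i(\dd z)\big)\Big),\\
(h,q)_t&=\sum_{i=1}^2\Big(h_iq_i+\int_{\R_0}h_{i+2}\,q_{i+2}\,G^i_\cH(t,\dd z)\Big).
\end{align*}
Then $I(h)=I_\cH(h)+\int\beta_t(h)\dd t$. With $q^1,q^2$ denoting quadruples, the Hamiltonian is
\[
H=x\Big\{\big[c_0(u)+\beta_t(c(u))\big]p_1+(c(u),q^1)_t\Big\}+\varepsilon\Big\{g(t,v)+(v,q^2)_t\Big\}.
\]
An \emph{adjoint pair} consists of semimartingales $p_1,p_2$ and predictable $q^1,q^2$, with $\int_0^T(q^k,q^k)_t\dd t<\infty$ a.s., such that
\begin{equation}\label{eq:bsde}
\begin{aligned}
\dd p_1&=-\partial_xH^*\,\dd t+\dd I_\cH(q^1),&\qquad p_1(T)&=\varepsilon^{v^*}_TU'(X^{u^*}_T),\\
\dd p_2&=-\partial_\varepsilon H^*\,\dd t+\dd I_\cH(q^2),&p_2(T)&=U(X^{u^*}_T).
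\end{aligned}
\end{equation}
The star on $H$ means evaluation at $(X^{u^*}_t,\varepsilon^{v^*}_t,u^*_t,v^*_t,p_t,q_t)$. We can now state the main theorem.

\begin{theorem}\label{th:main}
Let $(u^*,v^*)$ solve Problem \ref{prob} under Assumptions \ref{as:step} and \ref{as:ui}. Suppose that the BSDEs \eqref{eq:bsde} are defined, that is, \eqref{eq:dens} holds, and let $(p,q)$ be an adjoint pair such that $p_1$ and $p_2$ satisfy \eqref{eq:moment}. Then \eqref{eq:half1} and \eqref{eq:half2} hold with the densities \eqref{eq:dens} substituted, and
\begin{equation}\label{eq:ham}
\nabla_uH^*=0,\qquad\nabla_vH^*=0,\qquad\dd t\times\Prob\text{-a.e.}
\end{equation}
\end{theorem}

\begin{proof}
The first claim is Theorem \ref{th:half}. For the second, let $S=\int h_0\dd t+I_\cH(h)$ with $\int_0^T(h,h)_t\dd t<\infty$. The compensators have no atoms in time, and $N^1,N^2$ have no common jump times, so
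\[
[p_k,S]=\sum_{i=1}^2\Big(\int_0^\cdot h_iq^k_i\,\dd t+(h_{i+2}q^k_{i+2})*N^i\Big).
\]
By the Cauchy--Schwarz inequality and (A4),
\begin{equation}\label{eq:drift}
\Gamma(p_k,S)\simeq\int_0^\cdot\big(h_0p_k+(h,q^k)_t\big)\dd t.
\end{equation}
This applies to $S=R$ and $S=R'$, by \eqref{eq:gamma} and the finiteness of $\nu^i$. Take $k=1$ for the insurer and $k=2$ for nature.

For $S=R$, the integrand in \eqref{eq:drift} plus $\ell$ is $\partial_xH^*$ or $\partial_\varepsilon H^*$ respectively. So \eqref{eq:bsde} implies \eqref{eq:adjoint}, and $p_k=Z/Y$ by Lemma \ref{le:unique}.

For $S=R'$, the integrand plus $\ell'$ is $\partial H^*/Y$. So \eqref{eq:stationary} says that $\int_0^\cdot(\partial H^*/Y)\dd t$ is a local martingale. It vanishes by (A3), which gives \eqref{eq:ham}.
\end{proof}

\begin{remark}\label{re:compare}
Theorem \ref{th:main} contains \cite[Theorems 5.4 and 5.6]{YCS}. The conclusions are the same, since $q$ is only determined almost everywhere. Among the hypotheses, only \eqref{eq:moment} remains to be compared. For $\psi=\psi^s$ the product rule gives
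\[
[\psi p]_T\le3\Big(\int_0^T\psi_-^2\,\dd[p]+\int_0^Tp_-^2\,\dd[\psi]+\sum_{t\le T}(\Delta\psi_t\Delta p_t)^2\Big).
\]
The integrability conditions of \cite[Theorem 5.4]{YCS} make all three terms integrable, for every coordinate and every bounded admissible direction. The third term appears there through its compensator. The further hypothesis there that $\langle F^{-1},m_i\rangle^Q$ exists and is absolutely continuous was not used. Existence is part of Theorem \ref{th:half}, and absolute continuity follows from \eqref{eq:half1}, \eqref{eq:half2} and \eqref{eq:dens}.
\end{remark}

\section{The existence of the densities}\label{sec:dens}

According to \cite[Theorem 4.6]{YCS}, \eqref{eq:dens} holds whenever the two covariations $\langle F^{-1},m_i\rangle^Q$ are absolutely continuous. We verify this in the cases solved there, and then show that it fails in general.

\subsection{Without jumps in the risky asset}

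\begin{proposition}\label{pr:dens}
In the setting of Theorem \ref{th:half}, suppose that both covariations are absolutely continuous and $G^1=0$. Then $A^1$ is absolutely continuous. If also $G^2=0$ and $b$ never vanishes, then so is $A^2$. If instead $b=0$, then $\nu^2$ has the form in \eqref{eq:dens}.
\end{proposition}

\begin{proof}
By \eqref{eq:half1}, $\sigma\,\dd A^1\ll\dd t$, and $\sigma>0$. In the first case \eqref{eq:half2} then gives $b\,\dd A^2\ll\dd t$. In the second it shows that $f_2*\nu^2$ is absolutely continuous. Since $f_2>0$ a.e.\ for $\nu^2$, the time marginal of $\nu^2$ is absolutely continuous, and disintegration gives $G^2_\cH$.
\end{proof}

These are the cases treated in \cite[Sections 6 and 7]{YCS}. In the second, $W^2$ is dropped from the model.

\subsection{With Poisson jumps in the risky asset}

The counterexample is an insurer who knows when the asset will jump but not in which direction. Insiders who know jump times were studied in \cite{ER,GMV}.

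\begin{proposition}\label{pr:counter}
There is a model with a saddle point in which Assumptions \ref{as:step} and \ref{as:ui} hold, the latter for all bounded admissible directions, and both covariations are absolutely continuous, but $\nu^1$ is not absolutely continuous in time.
\end{proposition}

\begin{proof}
Take $X_0=1$, $U=\ln$, $g=\frac12|v|^2$, and
\[
r=\mu=\rho=0,\quad\sigma=b=a=1,\quad\lambda=3,\quad G^1=\delta_{1/2}+\delta_{-1/2},\quad\gamma_1=z,\quad G^2=0.
\]
Let $(\tau_n,z_n)$ be the atoms of $N^1$. Enlarge the filtration of the noises by revealing all $\tau_n$ at time $0$. The marks $z_n$ are symmetric, and independent of each other, of the jump times and of $W^1,W^2$. Hence $A^1=A^2=0$ and
\[
\nu^1=\tfrac12\sum_n\delta_{\tau_n}\otimes G^1,
\]
which is not absolutely continuous on $\{\tau_1\le T\}$.

Let $\cA_1'$ consist of the bounded adapted c\`agl\`ad controls with $\|\pi\|_\infty<2$. Let $\cA_2'$ consist of those with $\theta_3,\theta_4$ bounded below by a constant greater than $-1$. The controls are bounded and the number of jumps is Poisson. So the states, the payoffs and their $y$-derivatives have moments of every order, uniformly for small $y$. This verifies Definition \ref{def:adm} and both assumptions, as well as the remaining integrability and Novikov conditions of \cite[Section 3]{YCS}.

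Since $\theta_3$ does not depend on $z$, we have $\theta_3*(N^1-\nu^1)=0$, and $\varepsilon^v$ is continuous. By Girsanov's theorem, under $\varepsilon^v_T\,\dd\Prob$ the process $W^i$ has drift $\theta_i$ and $\nu^1$ is unchanged. Writing $\E_v$ for this expectation, we obtain
\[
J(u,v)=\E_v\Big[\int_0^T\Big(2\kappa-\frac{\kappa^2+\pi^2}2+\pi\theta_1-\kappa\theta_2+\frac{|v|^2}2\Big)\dd t+\frac12\sum_{\tau_n\le T}\ln\Big(1-\frac{\pi_{\tau_n}^2}4\Big)\Big].
\]
Put $u^*=(0,1)$ and $v^*=(0,1,0,0)$. The integrand is $1-\frac12|u-u^*|^2$ when $v=v^*$, and $1+\frac12|v-v^*|^2$ when $u=u^*$. The sum is nonpositive and vanishes at $u^*$. Thus $(u^*,v^*)$ is a saddle point.

Finally, $f_1=z$, so $f_1*\nu^1=f_1*\bar\nu^1=0$. Equations \eqref{eq:half1} and \eqref{eq:half2} give $\langle F^{-1},m_1\rangle^Q=0$ and $\langle F^{-1},m_2\rangle^Q=\int_0^\cdot F_s^{-1}\dd s$.
\end{proof}

In this model the Hamiltonian $H$ is not defined, while Theorems \ref{th:half} and \ref{th:mp} still apply.

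\section{Conclusion}\label{sec:concl}

Under Assumptions \ref{as:step} and \ref{as:ui}, the first-order conditions at a saddle point reduce to the martingale property of \eqref{eq:identity}. Read under $Q$, it gives the half characterization. Divided by the state, it gives the maximum principle, which takes the Hamiltonian form when the densities exist and an adjoint pair satisfies \eqref{eq:moment}. In particular, the half characterization and $\nabla_uH^*=0$ both express that $Zm$ is a local martingale, which is why a second variation is unnecessary. It would be useful to find general conditions on the filtration that give \eqref{eq:dens} when the risky asset jumps.

\appendix
\section{Basic facts of It\^o calculus with jumps}

The following facts can be found in \cite[Chapters I--III]{JS} and \cite[Chapters II--IV]{Pro}. The processes $S$ and $S'$ are semimartingales.

\begin{itemize}
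\item[(A1)] $SS'=S_0S'_0+S_-\cdot S'+S'_-\cdot S+[S,S']$. If $B$ is adapted and of finite variation, then $[S,B]=\sum\Delta S\,\Delta B$. If $B$ is also predictable and $B_0=0$, then $B$ is locally bounded and $SB=B\cdot S+S_-\cdot B$.

\item[(A2)] For $S_0=0$, the solution of $\dd Y=Y_-\dd S$ with $Y_0=1$ is
\[
\cE(S)=e^{S-[S]^c/2}\prod(1+\Delta S)e^{-\Delta S}.
\]
If $\Delta S>-1$, this process and its left limits are strictly positive. Yor's formula states that $\cE(S)\cE(S')=\cE(S+S'+[S,S'])$. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le\frac12$, the product formula gives $\cE(yS)=1+yS+O(y^2)$ on each path as $y\to0$.

\item[(A3)] The integral of a locally bounded predictable process against a local martingale is a local martingale. A local martingale $M$ with $M_0=0$ is a square-integrable martingale if $[M]_T$ is integrable. It vanishes if it is continuous and of finite variation.

\item[(A4)] If $f$ is predictable and $|f|*\nu^i_T<\infty$ a.s., then $|f|*N^i_T<\infty$ a.s., and $f*N^i-f*\nu^i$ is a local martingale.

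\item[(A5)] Let $Q$ be equivalent to $\Prob$, with density process $F$. A c\`adl\`ag adapted process $M$ is a $Q$-martingale if and only if $FM$ is a $\Prob$-martingale. The same holds for local martingales.
\end{itemize}

\end{document}
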